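# A Short Existence Proof for Normal Equilibrium in Congested Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence theorem of de Palma and Nesterov: a transportation network with a monotone and complete travel cost operator has a normal equilibrium whenever it has a feasible flow. The costs may be discontinuous and unbounded, and the equilibrium arc flow is unique if they are strictly monotone. The proof also covers bounded elastic demand with anti-monotone reservation costs. We minimize a finite sum of squares, of the kind used by Nikaidô for the minimax theorem, and evaluate the operator at one additional point. A single line of inequalities then completes the main step. No fixed point, minimax, separation or intersection theorem for convex sets is used.

## 1 Introduction

According to Wardrop (1952), traffic is in equilibrium when every driver uses a cheapest route. Such a state may fail to exist when travel costs have jumps, as they do under some toll policies. For this reason de Palma and Nesterov (1998) introduced the *normal equilibrium*, a weak solution of the variational inequality associated with the network. Their main result is that it exists for every feasible network with a monotone and complete cost operator. (Completeness describes how the costs blow up at the boundary of their domain.) They state the result for constant demand in Theorem 2 of [5] and for elastic demand in Theorem 6. Both follow from the abstract Theorem 12 of that paper.

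The difficult step is to find one point satisfying all the linear inequalities generated by a monotone operator. De Palma and Nesterov use Helly's theorem, the subdifferential of a maximum, the optimality condition of nonsmooth convex minimization, and a symmetrized double sum. Statements of this type go back to Minty (1962), whose work rests on Kirszbraun's theorem, and to Debrunner and Flor (1964), who used a fixed point theorem. Dugundji and Granas (1978) treated monotone variational inequalities by the Knaster–Kuratowski–Mazurkiewicz (KKM) principle. The version of that principle for convex sets has elementary proofs, due to Granas and Lassonde (1995) and to Ben-El-Mechaiekh (2015). Crouzeix (2016) gave an elementary existence proof for finite-dimensional monotone variational inequalities on compact sets.

Our proof combines two ideas, each of which has been used before.

- We minimize the sum of the squared violations of the inequalities. This is the device of Nikaidô (1959) for the minimax theorem. Its recent presentation by Calder (2025) is the work closest to ours. Similar sums appear in Brown and von Neumann (1950) and in Smith (1984).
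- We evaluate the operator at a convex combination of the test points. This is a familiar way to check the covering hypothesis of the KKM principle.

The contribution of this paper is their combination. The violations at the minimizer specify the convex combination, and one value of the operator there gives the result. The first idea makes the KKM principle unnecessary, and the second removes the double summation. From analysis we need only compactness and the fact that a differentiable function has a nonnegative derivative at a minimizer in every feasible direction.

Section 2 fixes the notation. Section 3 proves the abstract theorem and compares the proof with earlier ones. Sections 4 and 5 deduce the results for constant and elastic demand, and Section 6 concludes. The Appendix shows that convexity of the domain follows from the other hypotheses.

## 2 Description of the model

Consider a directed network with $A$ arcs, $P$ origin-destination (O/D) pairs and $M$ paths. Each path serves exactly one O/D pair. We keep the notation of [5]:

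$F \in R^M$ – the vector of path flows;

$\Psi$ – the arc-path incidence matrix, so that $x=\Psi F$ is the vector of arc flows;

$B$ – the pair-path incidence matrix, so that $q=BF$ is the vector of demands;

$T(x)\in R^A$ – the vector of arc costs, defined on an open convex set $\mathcal D\subseteq R^A$;

$C(F)=\Psi^T T(\Psi F)$ – the vector of path costs;

$\Pi(q)\in R^P$ – the vector of reservation costs, used when the demand is elastic.

Inequalities between vectors are componentwise, and $t_+=\max\{t,0\}$. The definition of $C$ gives

$$\langle C(F),F-F^*\rangle=\langle T(\Psi F),\Psi F-\Psi F^*\rangle. \tag{1}$$

## 3 Variational inequalities

### 3.1 Definitions

Let $E$ be a finite-dimensional Euclidean space. An operator $S$ on a set $\mathcal D\subseteq E$ assigns a nonempty set $S(x)\subseteq E$ to each $x\in\mathcal D$.

**Definition 1** *The operator $S$ is* monotone *if*

$$\langle g-h,x-y\rangle\ge0\qquad\forall x,y\in\mathcal D,\ g\in S(x),\ h\in S(y),$$

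*and* strictly monotone *if, in addition, the inequality is strict for $x\ne y$. It is* (strictly) anti-monotone *if $-S$ is (strictly) monotone.*

**Definition 2** *An operator $S$ on an open set $\mathcal D$ is* complete *if $\langle g_k,x_k-a\rangle\to+\infty$ whenever $a\in\mathcal D$, the points $x_k\in\mathcal D$ converge to a boundary point of $\mathcal D$, and $g_k\in S(x_k)$.*

**Definition 3** *Let $X\subseteq\mathcal D$. A point $x^*\in X$ is a* solution *of the variational inequality on $X$ if*

$$\langle g,x^*-y\rangle\le0\qquad\forall y\in X,\ g\in S(y). \tag{2}$$

*For single-valued $S$, the solution is* strong *if $\langle S(x^*),y-x^*\rangle\ge0$ for all $y\in X$.*

### 3.2 Existence results

The following lemma is the main step.

**Lemma 1** *Let $X\subseteq E$ be nonempty, bounded and convex, and let $S$ be monotone on $X$. Then some point $x^*\in\operatorname{cl}X$ satisfies (2).*

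**Proof:**
Suppose not. Then the open sets $\{x:\langle g,x-y\rangle>0\}$, with $y\in X$ and $g\in S(y)$, cover the compact set $\operatorname{cl}X$. Choose a finite subcover, given by the pairs $(y_j,g_j)$, $j=1\dots m$. The continuously differentiable function

$$\phi(x)=\tfrac12\sum_{j=1}^m\langle g_j,x-y_j\rangle_+^2$$

is then positive on $\operatorname{cl}X$. Let $\bar x$ minimize it on $\operatorname{cl}X$, and put

$$r_j=\langle g_j,\bar x-y_j\rangle_+,\qquad z=\frac{\sum_j r_jy_j}{\sum_j r_j}\in X.$$

Take any $h\in S(z)$. Then

$$0<\sum_j r_j^2=\sum_j r_j\langle g_j,\bar x-y_j\rangle\le\sum_j r_j\langle g_j,z-y_j\rangle\le\sum_j r_j\langle h,z-y_j\rangle=0. \tag{3}$$

The first "$\le$" is the optimality condition $\langle\phi'(\bar x),z-\bar x\rangle\ge0$, because $\phi'(\bar x)=\sum_j r_jg_j$. The second is monotonicity, applied to each term. The last equality is the definition of $z$. Thus (3) is a contradiction. $\square$

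The next statement is Theorem 12 of [5], together with the uniqueness assertion of Lemma 4 there. The rest of its proof takes place on a segment. It uses Minty's classical argument, as [5] does.

**Theorem 1** *Let $S$ be monotone and complete on an open convex set $\mathcal D$. Let $Q$ be closed and convex, and let $X=Q\cap\mathcal D$ be nonempty and bounded. Then*

*(i) the variational inequality on $X$ has a solution;*

*(ii) if $S$ is single-valued and continuous, every solution is strong;*

*(iii) if $S$ is strictly monotone, the solution is unique.*

**Proof:**
Let $x^*\in\operatorname{cl}X\subseteq Q$ be any point satisfying (2). Lemma 1 provides one. For $a\in X$ and $t\in[0,1]$, put $y_t=a+t(x^*-a)\in Q$. Since $x^*-y_t=(1-t)(x^*-a)$, condition (2) gives

$$\langle g,x^*-a\rangle\le0\qquad\text{whenever } t<1,\ y_t\in\mathcal D,\ g\in S(y_t). \tag{4}$$

(i) Suppose that $x^*\notin\mathcal D$, and let $\tau\in(0,1]$ be the smallest $t$ with $y_t\notin\mathcal D$. As $t\uparrow\tau$, the points $y_t\in\mathcal D$ tend to the boundary point $y_\tau$. By (4), every $g\in S(y_t)$ satisfies

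$$\langle g,y_t-a\rangle=t\langle g,x^*-a\rangle\le0.$$

This contradicts completeness. Hence $x^*\in X$.

(ii) All the points $y_t$ lie in $\mathcal D$, so we may let $t\uparrow1$ in (4).

(iii) Suppose that $a\neq x^*$ is another solution, and take $g\in S(y_{2/3})$ and $h\in S(y_{1/3})$. By (4), $\langle g,x^*-a\rangle\le0$. Exchanging the roles of $a$ and $x^*$ gives $\langle h,x^*-a\rangle\ge0$. Therefore $\langle g-h,y_{2/3}-y_{1/3}\rangle\le0$, which contradicts strict monotonicity. $\square$

### 3.3 Comparison with earlier proofs

Lemma 1 has a quick proof if one quotes the minimax theorem or an equivalent theorem of the alternative. That route leaves the difficulty inside the quotation, as the following standard example shows.

**Example 1** *Let $G$ be a real matrix, $Q$ the product of two probability simplices, $\mathcal D=E$ and $S(u,v)=(Gv,-G^Tu)$. This operator is monotone and continuous. It is complete because $E$ has no boundary. A strong solution $(u^*,v^*)$ satisfies $\langle u,Gv^*\rangle\ge\langle u^*,Gv\rangle$ for all $(u,v)\in Q$. Thus Theorem 1 contains von Neumann's minimax theorem.*

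A fair comparison must therefore count the results that a proof quotes. The table lists what each route to Lemma 1 needs besides compactness.

| Route | Ingredients |
|---|---|
| De Palma and Nesterov [5] | Helly's theorem; subdifferential of a maximum; nonsmooth optimality condition; double sum |
| Debrunner and Flor [6] | a fixed point theorem |
| Minimax or separation | that theorem and its proof; a weighted monotonicity inequality |
| Convex KKM principle [1], [8] | the covering property; induction on the number of sets, with a separation or a nonsmooth minimization at each step |
| Lemma 1 | one smooth minimization; the line (3) |

Calder's version [3] of Nikaidô's argument concerns a continuous saddle function on compact convex sets with nonempty interior. It minimizes an integral and ends with a second integration and a cancellation by skew symmetry. That theorem does not apply directly here, since $S$ need not come from a saddle function and may be discontinuous, unbounded and multivalued. In Lemma 1 a finite subcover replaces the integral, and the single vector $h$ replaces the second integration and the cancellation.

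Our claim of greater simplicity refers to the proofs just listed. We know Crouzeix's note [4] only from its abstract and cannot compare the two arguments in detail.

## 4 Normal equilibrium for constant demand

For a fixed demand $q$, the feasible flows form the set

$$\mathcal F=\{F:\ F\ge0,\ BF=q,\ \Psi F\in\mathcal D\}.$$

**Definition 4** *A flow $F^*\in\mathcal F$ is a* normal equilibrium *if $\langle C(F),F-F^*\rangle\ge0$ for all $F\in\mathcal F$.*

We can now prove Theorem 2 of [5].

**Theorem 2** *Let $T$ be monotone and complete, and let $\mathcal F\ne\emptyset$. Then a normal equilibrium exists. If $T$ is strictly monotone, all normal equilibria have the same arc flow.*

**Proof:**
Every path flow is bounded by the demand of its O/D pair. Hence $Q=\{\Psi F:\ F\ge0,\ BF=q\}$ is compact and convex, and $X=Q\cap\mathcal D=\Psi\mathcal F$ is nonempty. By (1), a flow $F^*\in\mathcal F$ is a normal equilibrium exactly when $\Psi F^*$ solves the variational inequality for $T$ on $X$. Apply parts (i) and (iii) of Theorem 1. $\square$

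**Remark 1** *If $T$ is also continuous, Theorem 1(ii) gives $\langle C(F^*),F-F^*\rangle\ge0$ for all $F\in\mathcal F$. Since $\mathcal D$ is open, it is feasible to move a small amount of flow from a used path to any other path of the same O/D pair. So every used path is a cheapest one, and $F^*$ is a Wardrop equilibrium.*

## 5 Elastic demand

Now the demand is a variable with a given upper bound $\bar q$, and $\Pi$ is defined on all of $R^P$. The feasible pairs form the set

$$\mathcal F_e=\{(F,q):\ F\ge0,\ BF=q,\ 0\le q\le\bar q,\ \Psi F\in\mathcal D\}.$$

**Definition 5** *A pair $(F^*,q_*)\in\mathcal F_e$ is a* generalized normal equilibrium *if*

$$\langle C(F),F-F^*\rangle\ge\langle\Pi(q),q-q_*\rangle\qquad\forall(F,q)\in\mathcal F_e.$$

The next result is Theorem 6 of [5].

**Theorem 3** *Let $T$ be monotone and complete, let $\Pi$ be anti-monotone, and let $\mathcal F_e\ne\emptyset$. Then a generalized normal equilibrium exists. If $T$ is strictly monotone and $\Pi$ is strictly anti-monotone, its arc flow and its demand are unique.*

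**Proof:**
Consider the compact convex set and the operator

$$Q=\{(\Psi F,BF):\ F\ge0,\ BF\le\bar q\},\qquad S(x,q)=(T(x),-\Pi(q)),$$

where $S$ has domain $\mathcal D\times R^P$. This operator is monotone, and it is strictly monotone under the additional hypotheses.

To check completeness, fix $(a,p)\in\mathcal D\times R^P$ and let $(x_k,q_k)$ converge to a boundary point of this domain. Then $x_k$ tends to a boundary point of $\mathcal D$ and $q_k$ is bounded. Therefore

$$\langle T(x_k),x_k-a\rangle-\langle\Pi(q_k),q_k-p\rangle\ \ge\ \langle T(x_k),x_k-a\rangle-\langle\Pi(p),q_k-p\rangle\ \to\ +\infty.$$

The set $X=Q\cap(\mathcal D\times R^P)$ is the image of $\mathcal F_e$ under the map $(F,q)\mapsto(\Psi F,q)$, so it is nonempty. By (1), a feasible pair is a generalized normal equilibrium exactly when its image solves the variational inequality for $S$ on $X$. Apply parts (i) and (iii) of Theorem 1. $\square$

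**Remark 2** *Theorems 6 and 12 of [5] leave the nonemptiness of the feasible set implicit. It is necessary, because a solution is feasible by definition. In Theorem 3 it holds automatically if $0\in\mathcal D$ and $\bar q\ge0$.*

## 6 Conclusion

We have proved the existence and uniqueness theorems for normal equilibrium under the hypotheses of de Palma and Nesterov, for both constant and elastic demand. The mechanism can be read from (3). When a flow violates some of finitely many equilibrium inequalities, a small move towards the average of the corresponding test flows, weighted by the violations, decreases the sum of the squared violations. At a minimizer of that sum, therefore, none of these inequalities is violated.

## 7 Appendix. Convexity of the domain

The network model of [5] describes $\mathcal D$ only as an open domain, whereas the appendix of that paper assumes it convex, as we have done. The two readings agree.

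**Lemma 2** *If a monotone complete operator $S$ is defined on an open set $\mathcal D\subseteq E$, then $\mathcal D$ is convex.*

**Proof:**
Let $a,b\in\mathcal D$, $h\in S(b)$ and $y_t=a+t(b-a)$. Suppose that this segment leaves $\mathcal D$, and let $\tau\in(0,1)$ be the smallest $t\ge0$ with $y_t\notin\mathcal D$. For $0\le t<\tau$ and $g\in S(y_t)$, monotonicity gives $\langle g,b-a\rangle\le\langle h,b-a\rangle$. Hence

$$\langle g,y_t-a\rangle\le t\langle h,b-a\rangle.$$

The right-hand side stays bounded as $y_t$ approaches the boundary point $y_\tau$. This contradicts completeness. $\square$
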